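# Sharp Mistake Bounds for Structured Perceptrons with Hidden Information

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sun, Matsuzaki, and Li stated that their latent structured perceptron makes at most $2M^2/\delta^2$ mistakes on data with feature norm $M$ and linear margin $\delta$. This hypothesis covers only data that can be fitted without latent states. We give a perceptron-based learner that makes at most $\lceil 2M^2/\delta^2\rceil$ mistakes on such data and also converges when only a latent model separates the data. If the latent margin is $\bar\delta$ and $\rho=M/\bar\delta$, it makes $O(\rho^3\log 2\rho)$ mistakes, whatever the numbers of states, labels, and positions. The exponent is optimal: every learner needs $\rho^{3-o(1)}$ mistakes, already with two states per label. We also show that the stated bound is false for the original algorithm, whose worst case with $K$ states per label is $(2+o(1))K^2M^2/\delta^2$. Our general learner can take exponential time, but the bound for linearly separable data can be restored at the cost of Viterbi decoding.

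**Index Terms**—Structured perceptron, latent variable, mistake bound, convergence analysis, lower bound

## 1 Introduction

A label in a sequence labeling task often covers several unannotated subtypes. Latent models represent these subtypes by giving each label several hidden states. The latent structured perceptron (LSP) of Sun, Matsuzaki, and Li [1], [2] trains such a model with Viterbi decoding and additive updates. Its main guarantee [1, Theorem 2] is a bound of $2M^2/\delta^2$ mistakes, which does not involve the number of states.

This guarantee has two weaknesses. It assumes that a model without latent states already separates the data. Its proof also has a gap. Inequality (24) of [1] needs a margin for the gold latent sequence chosen by the *current weights*, whereas latent separability supplies a margin only for *some* gold latent sequence.

We address both weaknesses, with the following contributions:

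- We give one deterministic learner that attains the bound stated in [1], rounded up to an integer, and makes $O(\rho^3\log 2\rho)$ mistakes under latent separability alone. It needs no knowledge of either margin.
- We prove that no learner can lower the exponent 3. Latent states thus raise the optimal mistake exponent from 2 to 3, and adding more states raises it no further.
- We determine the worst case of the LSP, including the leading constant. It exceeds the stated bound by a factor tending to $K^2$. We also give an efficient repair.

## 2 Related Work

We review perceptron bounds, results for latent models, and the techniques that we borrow.

### 2.1 Structured Perceptrons

Collins [4] extended Novikoff's argument [3] to structured outputs. With nonnegative features, it gives $2M^2/\delta^2$ mistakes for the nonlatent perceptron. We also use a version of the passive-aggressive update and its analysis [5].

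### 2.2 Latent Models

The argument of [1, Theorems 4 and 5], following [2], is valid for any choice of gold latent sequence. It gives $2T^2M^2/\delta^2$ mistakes, where $K\le T^2\le K^2$. It uses a margin for *every* gold latent sequence. That condition implies ordinary separability, as one sees by keeping a single state for each label.

Statistical guarantees for latent models appear in [6], [7]. The closest to ours is the PAC-Bayes bound of Bello and Honorio [7, Theorem 1]. On chains of length $m$ with label set $\mathcal Y$, its complexity term includes $\rho^2m\log(K|\mathcal Y|)$. It concerns independent samples, and it grows with the numbers of states and labels. We know of no earlier mistake bound under latent separability that depends on $\rho$ alone, and of no matching lower bound.

### 2.3 Voting and Coding Techniques

Our learner takes a weighted majority [8] over copies of a base learner, and splits erring copies over the possible values of missing information. This technique is due to Auer and Long [9]; see also [10]. Lemma 3 is an instance of it. Combining two learners while losing almost nothing against a preferred one was studied for regret in [11], [12]. Lemma 4 is a deterministic result in that spirit.

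Our general lower bound uses the classical decoding of Reed–Muller codes along lines [13]. Briët, Dvir, and Gopi [14] earlier connected locally decodable codes with lower bounds for uniform convergence.

## 3 Proposal

### 3.1 Problem Definition

We use the chain model of [1], with a finite set $\mathcal Y$ of at least two labels and $K$ states for each label. The map $\operatorname{Proj}$ sends a state sequence $h$ to its label sequence.

An input $x$ of length $m(x)$ lists finitely many *node predicates* at each position and finitely many *edge predicates* at each adjacent pair of positions. The vector $f(y,x)$ counts the occurrences of each node predicate with each label, and of each edge predicate with each ordered pair of labels. The vector $f(h,x)$ does the same with states.

Let predicate $a$ occur $n_a(x)$ times, and put $M(x)^2=\sum_a n_a(x)^2$. We assume that some predicate occurs, so $M(x)\ge1$. A feature vector splits each $n_a(x)$ into nonnegative parts. Its norm is therefore at most $M(x)$, with equality for a constant sequence. By nonnegativity,

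$$\|f(h,x)-f(h',x)\|^2\le 2M(x)^2, \tag{1}$$

and the same holds for label sequences.

In round $i$, the learner sees $x_i$, predicts a label sequence, and receives $y_i^*$. Any prediction other than $y_i^*$ is a mistake. Examples may repeat, so multiple passes are covered. We put $M=\max_iM(x_i)$, which is the constant $M$ of [1].

The LSP predicts $\operatorname{Proj}(h')$, where $h'$ maximizes $w\cdot f(h,x)$. After a mistake it adds $f(h^*,x)-f(h',x)$ to $w$, where $h^*$ is a maximizer subject to $\operatorname{Proj}(h)=y^*$. Its initial vector $w^1$ is close to zero, which we take to mean $\|w^1\|\le1/(2M)$.

### 3.2 Branching Estimation of Latent Structures

The procedure Vote in Fig. 1 keeps a pool of experts. An expert $(\kappa,w,\omega)$ is a latent perceptron with weights $w$ and mass $\omega$ that uses only the first $\kappa$ states of each label. When an expert is updated, it branches over all of its gold latent sequences.

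### 3.3 Guarding the Predictions

The procedure Guard runs any learner $\mathcal A$ beside a nonlatent model $v$. It follows $\mathcal A$ when a credit $S$ is large enough to pay for a possible mistake. Our learner is Guard(Vote). We write $z_+=\max\{z,0\}$.

> **Procedure Vote**
>
> Start with the experts $(\kappa,0,1/(\kappa(\kappa+1)))$, $\kappa=1,\dots,K$. For each input $x$:
>
> 1. Each expert finds its best state sequence $h'$ and votes for $\operatorname{Proj}(h')$.
> 2. Output a label sequence of largest total mass, and receive $y^*$.
> 3. If the output is wrong, replace each expert that voted wrongly by the children
> $$\big(\kappa,\ w+f(h,x)-f(h',x),\ \omega/(2\kappa^{m(x)})\big),$$
> one for each of its $\kappa^{m(x)}$ sequences $h$ with $\operatorname{Proj}(h)=y^*$.
>
> **Procedure Guard($\mathcal A$)**
>
> Start with $v=0$ and $S=1$. For each input $x$:
>
> 1. Let $y^\circ$ be the best label sequence under $v$, and let $g\ge0$ be its lead over the second best. Put $r=1-(1-g)_+^2$.
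> 2. If $r\le S/2$, output the prediction of $\mathcal A$. Otherwise output $y^\circ$.
> 3. Receive $y^*$. In either case, let $\mathcal A$ process $(x,y^*)$.
> 4. If the output is wrong, let $y'$ be the best sequence under $v$ other than $y^*$. Put $\Delta=f(y^*,x)-f(y',x)$ and $\gamma=v\cdot\Delta$, and set
> $$v\leftarrow v+\frac{(1-\gamma)_+}{2M(x)^2}\Delta,\qquad S\leftarrow S+(1-\gamma)_+^2-1.$$

Fig. 1. The two parts of the proposed learner. Ties are broken in a fixed order.

## 4 Theoretical Analysis

We first analyze the proposed learner and then the LSP. All proofs are in Section 5. The two notions of separability are those of [1, Definitions 1 and 2].

**Definition 1.** *A training sequence is* separable with margin $\delta>0$ *if some unit vector $U$ satisfies $U\cdot[f(y_i^*,x_i)-f(y,x_i)]\ge\delta$ for all $i$ and all $y\ne y_i^*$.*

**Definition 2.** *It is* latently separable with margin $\bar\delta>0$ *if there are a unit vector $\bar U$ and* witnesses *$h_i$ with $\operatorname{Proj}(h_i)=y_i^*$ such that $\bar U\cdot[f(h_i,x_i)-f(h,x_i)]\ge\bar\delta$ whenever $\operatorname{Proj}(h)\neq y_i^*$.*

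Separable data are latently separable: copy the weights of each label to all its states and normalize. The converse fails for $K\ge2$. For example, the four length-one inputs $\{a_i,b_j\}$, $i,j\in\{0,1\}$, with labels $i\oplus j$ are not separable, but one state per input separates them latently.

### 4.1 Branching Estimation

**Theorem 1.** *Guard(Vote) has both of the following guarantees.*

*(a) On every sequence that is separable with margin $\delta$, it makes at most $\lceil 2M^2/\delta^2\rceil$ mistakes.*

*(b) Let a sequence be latently separable with margin $\bar\delta$. Put $\rho=M/\bar\delta$, let $m$ be the largest input length, and put $\kappa=\min\{K,\lceil32m\rho^2\rceil\}$. Then $m\le3\rho$ and*

$$\text{number of mistakes}\le252\,\rho^2m\ln(2\kappa)+2=O(\rho^3\log 2\rho). \tag{2}$$

**Theorem 2.** *There are absolute constants $C,\mu_0$ with the following property. Let $|\mathcal Y|=2$, $K\ge2$, and $\mu=\min\{m,\rho\}\ge\mu_0$. For every learner, possibly randomized, there is a latently separable sequence with input lengths at most $m$ and $M/\bar\delta\le\rho$ on which*

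$$\mathbb E[\text{number of mistakes}]\ge\rho^2\mu\,\exp\big(-C\sqrt{\ln\mu\,\ln\ln\mu}\big). \tag{3}$$

*In particular, the optimal mistake bound for unrestricted lengths is $\rho^{3+o(1)}$, uniformly in $K\ge2$.*

### 4.2 Maximized Estimation

**Theorem 3.** *(a) On separable sequences with $M/\delta\le\rho$, the LSP makes at most $2K^2\rho^2+2K\rho$ mistakes.*

*(b) There are absolute constants $C,\rho_0$ with the following property. For all $K\ge2$ and $\rho\ge\rho_0$, there are two separable sequences with $M/\delta\le\rho$, two labels, and input lengths at most two, each having at least*

$$2K^2\rho^2\,(1-C\rho^{-2/3}) \tag{4}$$

*examples. For every $w^1$ with $\|w^1\|\le1/(2M)$ and every tie-breaking rule, the LSP errs on every example of one of these sequences.*

Part (a) is the argument of [1, Theorem 5] with the initialization accounted for. Part (b) is new. Its two sequences do not depend on $w^1$. Under any small random initialization, one fixed sequence therefore forces (4) mistakes with probability at least $1/2$.

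**Theorem 4.** *Guard(LSP) makes at most $\lceil2M^2/\delta^2\rceil$ mistakes on sequences that are separable with margin $\delta$. On any sequence on which the LSP makes $b$ mistakes, it makes at most $3b+2$.*

### 4.3 Interpretations and Discussions

Theorem 3 disproves [1, Theorem 2] for every $K\ge2$. Since its constants do not depend on $K$, no function of $M/\delta$ alone bounds the mistakes of the LSP. Theorem 4 repairs the algorithm with one extra two-best Viterbi search over labels per example.

Theorem 1(a) is optimal for deterministic learners, up to rounding. Indeed, take $d$ length-one inputs, each with a single predicate of its own. Every binary labeling of them is separable with $2M^2/\delta^2=d$, so $d$ mistakes can be forced.

Theorem 1(b) gives convergence on data for which latent states are necessary. It bounds mistakes only. The pool of experts can grow exponentially, and the prediction is a vote rather than the output of a single latent model.

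## 5 Proofs and Derivations

### 5.1 Proofs of Theorems 1 and 4

In Lemmas 1 and 2, the data are latently separable with margin $\bar\delta$, and $\rho,m$ are as in Theorem 1(b).

**Lemma 1.** *We have $\lceil m/2\rceil\le\sqrt2\rho$. In particular, $m\le3\rho$ and $2\rho^2\ge1$.*

**Proof.** Take an input $x$ of length $m$ with witness $h$. For each odd $j$, obtain $h^j$ from $h$ by changing position $j$ to a state of another label. Obtain $h^\circ$ by making all these changes. No feature involves two odd positions, so

$$f(h,x)-f(h^\circ,x)=\sum_{j\text{ odd}}[f(h,x)-f(h^j,x)].$$

Take the inner product with $\bar U$. The right side gives at least $\lceil m/2\rceil\bar\delta$, and by (1) the left side gives at most $\sqrt2M$. □

**Lemma 2.** *If $K>\kappa=\lceil32m\rho^2\rceil$, the data are latently separable with margin $\bar\delta/2$ using $\kappa$ states per label.*

**Proof.** For a state $s$, let $e(s)$ be the sum of the squared coordinates of $\bar U$ that involve $s$. A coordinate involves at most two states, so $\sum_se(s)\le2$. Call $s$ *heavy* if $e(s)>1/(16m\rho^2)$, and *light* otherwise. Fewer than $\kappa$ states are heavy.

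Obtain $U'$ from $\bar U$ by zeroing every coordinate that involves a light state. A sequence $h$ visits at most $m$ light states, and $f(h,x)$ is supported on coordinates whose states all occur in $h$. By Cauchy–Schwarz,

$$|(\bar U-U')\cdot f(h,x)|\le\sqrt{\frac{m}{16m\rho^2}}\;M=\frac{\bar\delta}{4}.$$

Thus $U'$ has margin $\bar\delta/2$ with the original witnesses.

For each label, retain $\kappa$ states, including all its heavy states. At least one retained state of that label is light. In each witness, replace every light state by a retained light state of the same label. This preserves its score under $U'$, and deleting the other states only removes competitors. Finally, renumber the states and normalize the restricted vector. Its norm lies in $(0,1]$, so the margin does not decrease. □

**Lemma 3.** *Suppose that inputs have length at most $m$ and that the data are latently separable with margin $M/\rho$ using $\kappa\le K$ states per label. Then Vote makes at most $21\rho^2m\ln(2\kappa)$ mistakes.*

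**Proof.** When Vote errs, the correct experts hold at most half of the mass, and the remaining mass is halved. After $b$ mistakes, the total mass is therefore at most $(3/4)^b$.

Start from the initial expert with $\kappa$ states. At each split, follow the child whose sequence $h$ is the witness. Each split raises $\bar U\cdot w$ by at least $M/\rho$. Since $h'$ maximizes the expert's score, $w\cdot[f(h,x)-f(h',x)]\le0$, so $\|w\|^2$ rises by at most $2M^2$. After $j$ splits, $jM/\rho\le\sqrt{2j}\,M$, which gives $j\le2\rho^2$.

The initial mass of this expert is at least $(2\kappa)^{-2}$, and each split divides it by at most $(2\kappa)^m$. Using $2\rho^2\ge1$, we obtain

$$(3/4)^b\ge(2\kappa)^{-2-2\rho^2m}\ge(2\kappa)^{-6\rho^2m}.$$

The claim follows from $6/\ln(4/3)<21$. □

**Lemma 4.** *If $\mathcal A$ makes $b$ mistakes, Guard($\mathcal A$) makes at most $3b+2$. If the data are separable with margin $\delta$, it also makes at most $\lceil2M^2/\delta^2\rceil$.*

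**Proof.** In an update, $\gamma=g$ if $y^\circ=y^*$, and $\gamma\le-g$ otherwise. There are two kinds of mistakes.

- If Guard follows $\mathcal A$, then $\gamma\le g$ shows that $S$ falls by at most $r\le S/2$.
- If Guard follows $v$, then $\gamma\le-g$, so $S$ rises by at least $2g+g^2\ge r>S/2$.

Hence $S$ stays positive. There are at most $b$ mistakes of the first kind. Suppose there are $c\ge1$ of the second kind. Just before the last of them,

$$2^{-b}(3/2)^{c-1}\le S<2r\le2.$$

Since $(3/2)^2>2$, we get $c\le2b+2$. This proves the first claim.

For the second, put $u=U/\delta$, so that $u\cdot\Delta\ge1$ in every update. With $\tau=(1-\gamma)_+/(2M(x)^2)$, inequality (1) gives

$$\|v-u\|^2-\|v+\tau\Delta-u\|^2\ge2\tau(1-\gamma)-2\tau^2M(x)^2\ge\frac{(1-\gamma)_+^2}{2M^2}.$$

Summing over updates yields $\sum(1-\gamma)_+^2\le2M^2/\delta^2$. After $N$ mistakes, we thus have $0<S\le1+2M^2/\delta^2-N$. Since $N$ is an integer, $N\le\lceil2M^2/\delta^2\rceil$. □

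**Proof of Theorems 1 and 4.** Lemma 4 gives Theorems 1(a) and 4. Under the hypothesis of Theorem 1(b), the data have latent margin $\bar\delta/2$ with $\kappa$ states per label, either by Lemma 2 or because $\kappa=K$. Lemma 3, applied with $2\rho$, bounds the mistakes of Vote by $84\rho^2m\ln(2\kappa)$. Lemmas 4 and 1 now give (2). □

### 5.2 Proof of Theorem 2

We store codewords in the weights. The latent states recover a requested bit along many disjoint lines, and each line contributes one unit of margin.

*The code.* Let $Q=2^q\ge4$, $\ell\ge1$, and $n=Q^\ell$. Each point $z\in\mathbb F_Q^\ell$ lies on $t=(n-1)/(Q-1)$ lines, which partition the other points. Note that $n/Q\le t\le n/3$ and $tQ\le4n/3$. Choose $I\subset\mathbb F_Q$ with

$$|I|=\lfloor(Q-2)/\ell\rfloor+1\ge Q/(2\ell).$$

By interpolation, any assignment of bits to $I^\ell$ extends to a polynomial $G$ of total degree at most $\ell(|I|-1)\le Q-2$. The values of $G$ sum to zero on every line, because $\sum_{\lambda\in\mathbb F_Q}\lambda^j=0$ for $0\le j\le Q-2$.

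Compose $G$ with an $\mathbb F_2$-linear map $\mathbb F_Q\to\mathbb F_2$ that sends $1$ to $1$. The result $c$ extends the assigned bits, and for every line $\Lambda$ through $z$,

$$c(z)=\bigoplus_{z'\in\Lambda\setminus\{z\}}c(z'). \tag{5}$$

Take $R$ arbitrary assignments, with extensions $c_1,\dots,c_R$.

*The examples.* Let $\mathcal Y=\{0,1\}$. There is one input for each $i\le R$ and $z\in I^\ell$. It consists of $t$ consecutive blocks of $Q$ positions, one block for each line through $z$. Its predicates are as follows.

- The $Q-1$ inner edges of a block correspond to the points $z'\ne z$ of its line. The edge for $z'$ carries the $n$ predicates $(i,z',1),\dots,(i,z',n)$.
- The first and last positions of every block carry the node predicates *first* and *last*, respectively.
- Every edge of the chain carries a common predicate $E$.

The gold labeling is constantly $c_i(z)$. The inputs do not depend on the assignments.

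*The separator.* Name two states of each label $y$ as $(y,0)$ and $(y,1)$, and call them *active*. Define $V$ by the following weights, with all others zero.

- $E$ has weight $t$ on each ordered pair of active states with equal labels.
- For each $y$, *first* has weight 1 on $(y,0)$ and *last* has weight 1 on $(y,y)$.
- Each $(i,z',j)$ has weight $1/n$ on the four transitions $(y,b)\to(y,b\oplus c_i(z'))$.

Apart from $E$, each block tests $Q+1$ conditions, each worth one point. By (5), active states of constant label $y$ can satisfy all of them exactly when $y=c_i(z)$. Hence some gold sequence collects every point and every reward from $E$.

Now consider a sequence with a wrong projection. If it misses a reward from $E$, it loses at least $t$. Otherwise all its states are active and have the same wrong label, so it loses at least one point in each of the $t$ blocks. The latent margin is therefore at least $\bar\delta=t/\|V\|$. Moreover,

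$$\|V\|^2=8t^2+4+4R,\qquad M^2=(tQ-1)^2+2t^2+(n-1)n\le3n^2.$$

It follows that

$$(M/\bar\delta)^2\le36n^2+12RQ^2. \tag{6}$$

*The parameters.* Put

$$\lambda=\log_2(\mu/9),\quad q=\big\lceil\sqrt{\lambda\log_2\lambda}\,\big\rceil,\quad\ell=\lfloor\lambda/q\rfloor,\quad R=\lfloor\rho^2/(24Q^2)\rfloor.$$

For large $\mu$, we have $Q\ge4$, $\ell\ge1$, and $\mu/(9Q)\le n\le\mu/9$. Thus the length $tQ$ is at most $m$, and the right side of (6) is at most $\rho^2$. Since $Q\le\rho/9$, we also have $R\ge\rho^2/(48Q^2)$.

Choose the $R|I|^\ell$ assigned bits independently and uniformly, and present each input once. Every prediction is wrong with probability at least $1/2$. For some choice of bits, the expected number of mistakes is therefore at least

$$\frac{R|I|^\ell}{2}\ge\frac{\rho^2\mu}{864\,Q^3(2\ell)^\ell}.$$

Both $\ln Q$ and $\ell\ln(2\ell)$ are $O(\sqrt{\ln\mu\ln\ln\mu})$, which proves (3). The last assertion follows by taking $m\ge\rho$ and using Theorem 1(b). □

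### 5.3 Proof of Theorem 3

**Part (a).** Copy each coordinate of $U$ to all corresponding state coordinates. The resulting vector $\bar U$ has norm at most $K$, and $\bar U\cdot f(h,x)=U\cdot f(\operatorname{Proj}(h),x)$. Each mistake raises $\bar U\cdot w$ by at least $\delta$ and $\|w\|^2$ by at most $2M^2$. After $N$ mistakes,

$$N\delta\le K(\|w\|+\|w^1\|)\le KM(\sqrt{2N}+1).$$

Hence $N\le K\rho\sqrt{2N}+K\rho\le N/2+K^2\rho^2+K\rho$, as required.

**Part (b).** Phases 1 and 2 train predicates that steer the decoder to chosen states. Phase 3 uses them to make the LSP learn the same task separately on $K^2$ pairs of states.

Write $w=w^1+c$, where the integer vector $c$ is the sum of the updates. By (1), $w^1$ changes a score difference by less than 1. Every strict comparison under $c$ therefore also holds under $w$. All scores below refer to $c$, and we call its entries *counts*.

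Fix integers $L\ge50$ and $D\ge1$, and put $u=3L$ and $p=40L$. Let $y_0,y_1$ be the two labels, and let $y_i$ depend only on the parity of $i$. The two sequences have the same inputs and differ only in which label is called $y_1$.

Phases 1 and 2 use inputs of length one. An *update $(s,s')$* adds $e_s-e_{s'}$ to the count vector of every predicate in the input, where $e_s$ is the unit vector of state $s$. We will find states $s_i$ of label $y_i$, and we write $d_i=e_{s_i}-e_{s_{i-1}}$. We use three conventions.

- Each input contains exactly one *marker*, a predicate that occurs with only one gold label.
- Besides the listed predicates, each input contains $8u$ new ones. After an update $(s_i,s_{i-1})$, these have count vector $d_i$ and are called *$i$-tokens*. In Phases 1 and 2, a token is discarded after one further use.
- *Move $i$ with $X$* is the input consisting of the set $X$, $u$ $i$-tokens, and $3u$ $(i-1)$-tokens, with gold label $y_i$.

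Suppose that $s_i,s_{i-1},s_{i-2}$ are distinct and that $X$ gives every state a score in $[-L,L]$. The tokens of move $i$ give $2u$ to $s_{i-1}$, $u$ to $s_i$, and at most 0 to every other state. Since $u>2L$,

$$\text{move }i\text{ is a mistake and causes the update }(s_i,s_{i-1}). \tag{7}$$

*Phase 1: visiting all states.* Present a new marker with gold label $y_1$. The prediction is wrong in one of the two sequences, and we consider that sequence from now on. Call the update $(s_1,s_0)$.

Take two markers $P_0,P_1$ and two disjoint sets $B_0,B_1$ of four new predicates each, with subscripts read modulo 2. For $i=2,\dots,2K$, step $i$ consists of three examples:

1. An *entry*, containing $P_i$, $B_i$, and $u$ $(i-1)$-tokens, with gold label $y_i$.
2. Two instances of move $i$ with $X=\{P_i\}\cup B_{i-1}$.

We claim that all three cause the update $(s_i,s_{i-1})$, for a state $s_i\notin\{s_1,\dots,s_{i-1}\}$, and that $s_2\neq s_0$. We argue by induction over the examples.

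A completed step $j$ adds $3d_j$ to $P_j$, $d_j$ to each member of $B_j$, and $2d_j$ to each member of $B_{j-1}$. For $j\ge1$, only steps $j$ and $j+1$ affect these predicates on $s_j$, and they do so with opposite signs. One marker $P$ together with one set $B$ therefore always contributes a score in $[-11,11]$.

In entry $i$, the state $s_{i-1}$ scores at least $u-11$ and every other state scores at most 11. Thus $s_{i-1}$ is predicted, which is a mistake.

Next consider the states of the gold label. If $1\le j\le i-2$ and $j\equiv i\pmod 2$, then $P_i$ and $B_i$ give $s_j$ the score $3+4(1-2)=-1$ when $j\ge2$, and $-8$ when $j=1$. The tokens add nothing positive to it. If $i=2$, the state $s_0$ scores $-u$. These cases exclude at most $K-1$ states of label $y_i$, and all its other states score 0. The LSP picks one of the latter, which we name $s_i$. Now (7) applies to both moves, and the claim follows.

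Step $i$ uses $7u$ $(i-1)$-tokens and $2u$ $i$-tokens, and each of its examples creates $8u$ $i$-tokens. The supply is therefore sufficient.

End the phase with an input of gold label $y_1$ containing a new marker, the remaining $u$ 1-tokens, and $3u$ $2K$-tokens. Here $s_{2K}$ scores at least $2u$, $s_1$ scores $u$, and all other states score at most 0. The update is $(s_1,s_{2K})$.

From now on, read state indices modulo $2K$, redefining $s_0=s_{2K}$ and $d_1$ accordingly. Any three consecutive states are distinct, and each index has at least $8u$ unused tokens.

*Phase 2: building large counts.* A *sweep* performs moves $1,\dots,2K$. It uses two new markers, one for each parity. In move $i$, the set $X$ consists of the marker of that parity and a predicate $a_i$.

Each $a_i$ starts new, is kept for $L$ consecutive sweeps, and is then replaced. Before a move, marker counts lie in $[-1,1]$ and the counts of $a_i$ lie in $[1-L,L-1]$, so (7) applies. A sweep uses $4u$ tokens of each index and creates $8u$, so the supply lasts.

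After $200L$ sweeps, we have for each $i$ a stock of 200 predicates with count vector $Ld_i$. Call them *$i$-amplifiers*. Every input so far has at most $12u+5\le p$ predicates.

*Phase 3: repeating one task.* For $1\le k\le K$, a *$k$-selector* consists of 50 $2k$-amplifiers, 100 $(2k-1)$-amplifiers, and one $(2k-1)$-token. Its 151 predicates give the score $50L$ to $s_{2k}$, the score $50L+1$ to $s_{2k-1}$, and at most 0 to other states. Form a left and a right selector for each $k$, all disjoint.

Take a new edge predicate $E$ and disjoint sets $X_{b,0},X_{b,1}$, $1\le b\le D$, of $p$ new edge predicates each. For every $(j,k)\in\{1,\dots,K\}^2$ and every $b$, present two consecutive inputs of length two. Both have the left $j$-selector at position 1, the right $k$-selector at position 2, and $E$ on the edge. The first also has $X_{b,0}$, with gold labeling $(y_0,y_0)$. The second has $X_{b,1}$, with gold labeling $(y_1,y_1)$.

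Put $\alpha=(s_{2j},s_{2k})$ and $\beta=(s_{2j-1},s_{2k-1})$. We claim that the LSP updates toward $\alpha$ and away from $\beta$ on the first input, and in the opposite direction on the second. The two updates then cancel on the selectors and on $E$.

Assume the claim for all earlier inputs. Call the four sequences in $\{s_{2j-1},s_{2j}\}\times\{s_{2k-1},s_{2k}\}$ *candidates*. The current set $X_{b,0}$ or $X_{b,1}$ has been used once for each earlier index pair, and never for $(j,k)$. It therefore contributes 0 to candidates and at most $p$ to other sequences. The predicate $E$ contributes at least $-1$ to candidates and 0 to other sequences.

In either input, a candidate thus scores at least $2(50L-150)-1$. Any other sequence scores at most $50L+151+p$, which is smaller because $L\ge50$.

On the first input, $\beta$ is the unique best candidate. After that update, the even state scores $50L+151$ at each position, the odd state scores $50L-150$, and $E$ favors $\alpha$. So $\alpha$ is the unique best candidate on the second input. Each gold labeling has exactly one candidate, and the claim follows. Phase 3 therefore causes $2K^2D$ mistakes.

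*The margin.* Define a nonlatent vector $V$ by the following weights, with all others zero.

- Each marker has weight $1/2$ on its gold label and $-1/2$ on the other label.
- $E$ has weight $-1/2$ on the two mixed label pairs.
- Each member of $X_{b,i}$ has weight $1/(2p)$ on $(y_i,y_i)$ and $-1/(2p)$ on the other constant pair.

On every example, the gold labeling scores $1/2$ and every other labeling scores $-1/2$. The data are thus separable with $\delta=1/\|V\|$. There are $400L+4$ markers, so $\|V\|^2\le201L+D/p$. Also $M^2=p+303$. Hence

$$(M/\delta)^2\le(1+8/L)(D+8040L^2).$$

Choose $L=\lceil\rho^{2/3}\rceil$ and $D=\lfloor\rho^2/(1+8/L)\rfloor-8040L^2$. Then $M/\delta\le\rho$ and $D=\rho^2-O(\rho^{4/3})$, with an absolute implied constant. This proves (4). □

A shorter counterexample to [1, Theorem 2] is Phase 1 without its last input, which works already with $L=11$. It has three markers and $M^2\le401$, so $2M^2/\delta^2\le1203$. It nevertheless forces $6K-2$ mistakes.

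## 6 Conclusions and Future Work

Latent separability alone gives a mistake bound that depends only on the ratio of feature norm to margin, and the optimal exponent of that ratio is 3. One learner attains this exponent while keeping the bound $\lceil2M^2/\delta^2\rceil$ on linearly separable data. On such data, the original latent structured perceptron can lose a factor of $K^2$, which an inexpensive guard removes.

Two questions remain. Our bounds under latent separability differ by a factor $\rho^{o(1)}$, and we do not know the exact order. It would also be useful to find natural conditions on the data under which a small pool of experts suffices.

## References

[1] X. Sun, T. Matsuzaki, and W. Li, "Latent Structured Perceptrons for Large-Scale Learning with Hidden Information," *IEEE Trans. Knowledge and Data Eng.*, vol. 25, no. 9, 2013.

[2] X. Sun, T. Matsuzaki, D. Okanohara, and J. Tsujii, "Latent Variable Perceptron Algorithm for Structured Classification," *Proc. IJCAI*, pp. 1236-1242, 2009.

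[3] A.B.J. Novikoff, "On Convergence Proofs on Perceptrons," *Proc. Symp. Math. Theory of Automata*, 1962.

[4] M. Collins, "Discriminative Training Methods for Hidden Markov Models: Theory and Experiments with Perceptron Algorithms," *Proc. EMNLP*, pp. 1-8, 2002.

[5] K. Crammer, O. Dekel, J. Keshet, S. Shalev-Shwartz, and Y. Singer, "Online Passive-Aggressive Algorithms," *J. Machine Learning Research*, vol. 7, pp. 551-585, 2006.

[6] D. McAllester and J. Keshet, "Generalization Bounds and Consistency for Latent Structural Probit and Ramp Loss," *Proc. NIPS*, 2011.

[7] K. Bello and J. Honorio, "Learning Latent Variable Structured Prediction Models with Gaussian Perturbations," *Proc. NeurIPS*, 2018, arXiv:1805.09213.

[8] N. Littlestone and M.K. Warmuth, "The Weighted Majority Algorithm," *Information and Computation*, vol. 108, 1994.

[9] P. Auer and P.M. Long, "Structural Results about On-Line Learning Models with and without Queries," *Machine Learning*, vol. 36, 1999.

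[10] S. Ben-David, D. Pál, and S. Shalev-Shwartz, "Agnostic Online Learning," *Proc. COLT*, 2009.

[11] M. Kapralov and R. Panigrahy, "Prediction Strategies without Loss," *Proc. NIPS*, 2011.

[12] A. Sani, G. Neu, and A. Lazaric, "Exploiting Easy Data in Online Optimization," *Proc. NIPS*, 2014.

[13] S. Yekhanin, "Locally Decodable Codes," *Foundations and Trends in Theoretical Computer Science*, vol. 6, 2012.

[14] J. Briët, Z. Dvir, and S. Gopi, "Outlaw Distributions and Locally Decodable Codes," *Proc. ITCS*, 2017, arXiv:1609.06355.
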